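# Exact Evaluation of a Partial Query in Robust Selection Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** In optimization under controllable uncertainty, a query shrinks the intervals of uncertain costs around hedging points. For budgeted uncertainty and unknown hedging points, Ley, Marx, Merkert, Niemann and Stiller evaluate a fixed query with the ellipsoid method. We show that this task contains all of linear programming, even if the nominal problem is to select $p$ out of $n$ items and all intervals are shrunk by the same fixed rational fraction $\phi\in(0,1)$. Feasibility of a linear system of bit size $L$ reduces in nearly linear time to the exact evaluation of such a query on $O(L)$ items. Every rational polytope occurs as the set of worst-case hedging points, up to an affine bijection. Evaluation is P-complete even for numbers with $O(\log n)$ bits. For binary queries, we give a polytope that cannot be read off from coordinates of the worst-case hedging points of any selection instance. Nevertheless, the value of a binary query can have $2^{\Omega(n)}$ linear pieces as a function of the uncertainty budget.

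## 1 Introduction

### 1.1 Motivation

Ley et al. [LMM+23] study a robust problem with four levels. The optimizer chooses how far to shrink each cost interval. An adversary then chooses the hedging points, which determine the positions of the shrunken intervals. The optimizer picks a solution, and finally the adversary picks the costs. Their model allows *partial* queries, which shrink an interval without collapsing it.

Their main algorithmic result for this problem concerns a fixed query. If the nominal problem is solvable in polynomial time, so are the three remaining levels [LMM+23, Theorem 4.3]. The proof uses the ellipsoid method, and the authors point out that the nominal problems involved can be solved in parallel.

We ask how far this result can be improved. A natural test case is the selection problem. Without queries, its robust version is solved by sorting $n+1$ lists independently [BS03]. One might hope for a similarly elementary method once all intervals have been halved. We prove the following for selection with a continuous uncertainty budget.

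1. **Uniform partial queries are universal.** Fix a rational $\phi\in(0,1)$ and shrink every interval by this fraction. Exact evaluation is then at least as hard as deciding feasibility of an arbitrary linear system, under a nearly linear-time reduction. Every rational polytope is obtained bijectively from a set of worst-case hedging points by keeping and rescaling some coordinates (Theorem 3.1).

2. **Evaluation is P-complete** for these queries, even with numbers of $O(\log n)$ bits (Corollary 3.7). Thus it has no efficient parallel algorithm unless $\mathrm{P}=\mathrm{NC}$.

3. **Universality needs partial queries.** If every interval is either kept or collapsed, a certain polytope in $\mathbb R^{10}$ cannot be obtained in this way from any instance (Theorem 4.1).

4. **Binary queries can have exponentially complex budget curves.** Without queries, the optimal value has at most $n+1$ linear pieces as a function of the budget. With a fixed binary query it can have $2^{\Omega(n)}$ pieces (Theorem 4.2).

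A selection instance has no constraint matrix or graph in which a linear system could be stored. It has only two numbers per item. Our main task is to encode the system in the order in which items enter and leave the cheapest solution as the dual variable of the budget grows.

### 1.2 Related work

Our results connect robust optimization with queries to the study of problems that are complete for linear programming.

**Robust optimization** Bertsimas and Sim [BS03] reduce a binary problem with budgeted cost uncertainty to $n+1$ nominal problems. Ley et al. [LMM+23, Section 4.1] extend this reduction to fixed queries and fixed hedging points. Their formula is our starting point.

**Decision-dependent information discovery** Binary queries with adversarial answers form the model of Vayanos, Georghiou and Yu [VGY25]. Under a continuous budget, a fixed binary query can be evaluated by linear programming whenever the nominal problem is tractable [OPR24]. Chen, Goerigk and Poss [CGP25] study selection with a discrete budget.

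The closest hardness result is due to Chen, German, Omer and Poss [CGOP26]. They show that choosing a best binary query of given cardinality is NP-hard, even when only two items are selected. That hardness lies in the choice of the query. We know of no earlier lower bound for evaluating a given query in selection with a continuous budget.

**Universal linear programs** General linear programs reduce to two-commodity flow [Ita78, DKZ22], to slim three-way transportation problems [DO06], and to linear relaxations of several NP-hard problems [PW19]. Our notion of representing a polytope is modeled on [DO06]. The binary expansion in Lemma 3.2 is a standard step in such reductions. Linear programming was shown to be P-hard in [DLR79].

**Parametric optimization** Parametric linear programs and network problems can have exponentially many breakpoints [Mur80, Car83]. Theorem 4.2 uses the familiar idea of repeated folding, which goes back to Klee and Minty [KM72]. What is new there is its realization in a selection instance with the budget as parameter.

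**Structure of the paper** Section 2 fixes the model. Section 3 gives the reduction for uniform partial queries and its consequences. Section 4 treats binary queries, and Section 5 states what remains open.

## 2 Fixed queries for the selection problem

An instance has items $e\in[n]$ with nominal costs $c_e\ge0$ and deviations $d_e>0$, a budget $\Gamma\ge0$, and the feasible set
$$Y=\{y\subseteq[n] : |y|=p\}.$$
For a vector $\delta$ we write $\delta(y)=\sum_{e\in y}\delta_e$, and we put $t^+=\max\{t,0\}$.

As in [LMM+23, Section 4], the lower and upper query functions agree. A fixed query $x$ therefore matters only through its *levels* $\phi_e=\phi_e(x_e)\in[0,1]$, and we drop its constant cost. The query is *binary* if all levels lie in $\{0,1\}$, and *uniform* if all levels are equal.

The residual budget of a vector $b$ of hedging points is
$$g(b)=\Gamma-\sum_e\phi_eb_e .$$
The feasible hedging points are $\mathcal B=\{b\in[0,1]^n: g(b)\ge0\}$. For $b\in\mathcal B$, the remaining scenarios are
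$$\mathcal U(b)=\Big\{u:\ \phi_eb_e\le u_e\le1-\phi_e(1-b_e)\ \ \forall e,\quad \sum_eu_e\le\Gamma\Big\}.$$
To *evaluate* the query is to compute
$$V=\max_{b\in\mathcal B}\Phi(b),\qquad \Phi(b)=\min_{y\in Y}\ \max_{u\in\mathcal U(b)}\ \sum_{e\in y}(c_e+d_eu_e).$$
We denote the set of maximizers, the *worst-case hedging points*, by $\mathcal B^*$.

**Observation 2.1** ([BS03, LMM+23]). For $\theta\ge0$, let
$$f_e(b,\theta)=c_e+\phi_ed_eb_e+(1-\phi_e)(d_e-\theta)^+,$$
$$H(b,\theta)=g(b)\theta+\min_{y\in Y}\sum_{e\in y}f_e(b,\theta).$$
Then $\Phi(b)=\min_{\theta\ge0}H(b,\theta)$ for all $b\in\mathcal B$. The minimum is attained in $\{0\}\cup\{d_e:\phi_e<1\}$.

*Proof.* Substitute $u_e=\phi_eb_e+u'_e$. For fixed $y$, the inner problem is a continuous knapsack problem with $0\le u'_e\le1-\phi_e$ and capacity $g(b)$. By duality, its value is the minimum of $g(b)\theta+\sum_{e\in y}f_e(b,\theta)$ over $\theta\ge0$. This function is piecewise linear, has its breakpoints in the stated set, and has final slope $g(b)\ge0$. ∎

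In particular, $\mathcal B^*$ is a polytope.

**Definition 2.2** (Representation). An instance *represents* a polytope $P\subseteq\mathbb R^k$ if there are items $e_1,\dots,e_k$ and non-constant affine functions $\chi_1,\dots,\chi_k:\mathbb R\to\mathbb R$ such that
$$b\mapsto\big(\chi_1(b_{e_1}),\dots,\chi_k(b_{e_k})\big)$$
maps $\mathcal B^*$ onto $P$. The representation is *faithful* if this map is injective on $\mathcal B^*$.

## 3 Uniform partial queries

Throughout this section, all levels equal a fixed rational number $\phi\in(0,1)$, and $\rho=1-\phi$. Hidden constants may depend on $\phi$.

We consider systems $Az\le a$ with $A\in\mathbb Z^{J\times k}$, $a\in\mathbb Z^J$ and $J,k\ge1$, given by their nonzero entries. The *bit size* $L$ is $J+k$ plus the total number of binary digits of these entries. The *unary size* $S$ is $J+k$ plus the sum of their absolute values.

**Theorem 3.1** (Universality). Given a system $Az\le a$ of bit size $L$, one can compute in time $O(L\operatorname{polylog}L)$ a selection instance with uniform level $\phi$ and a number $R$ with the following properties.

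(a) There are $O(L)$ items. All data, including $R$, are fractions with $O(\log L)$ bits.

(b) We have $V\le R$, with equality if and only if the system is feasible.

(c) If the system is feasible, the instance faithfully represents $\{z:Az\le a,\ \|z\|_\infty\le2^L\}$. This is the whole solution set whenever the solution set is bounded.

### 3.1 Reduction to small coefficients

**Lemma 3.2.** Let $P=\{z:Az\le a,\ \|z\|_\infty\le2^L\}$. Then $P\ne\emptyset$ if the system is feasible, and $P$ is its solution set if that set is bounded. In nearly linear time one can compute a system of unary size $S=O(L)$ whose solutions have all coordinates in $[-S,S]$ and project bijectively onto $2^{-L}P$ via the first $k$ coordinates.

*Proof.* Every subdeterminant of $(A\mid a)$ is bounded in absolute value by the product of $1+|v|$ over all entries $v$, hence by $2^L$. By Cramer's rule, every minimal face of a nonempty solution set contains a point with $\|z\|_\infty\le2^L$. This proves the claims about $P$.

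Take variables $z_1,\dots,z_k\in[-1,1]$. Starting from a variable fixed to $1$, use $L$ halving equations to obtain a variable $z_0=2^{-L}$. Each row of the scaled system now reads $\sum_{h=0}^kv_hz_h\le0$ with integers $v_h$.

Write $v_h=\sum_{i<\ell}v_{hi}2^i$, where the $v_{hi}\in\{0,\pm1\}$ are the binary digits of $|v_h|$ multiplied by the sign of $v_h$. Replace the row by
$$q_0=0,\qquad 2q_{i+1}=q_i+\sum_hv_{hi}z_h\quad(0\le i<\ell),\qquad q_\ell\le0 .$$
The new variables are determined by $z$ and satisfy $|q_i|\le k+1$. Moreover, $q_\ell=2^{-\ell}\sum_hv_hz_h$. Writing each equation as two inequalities gives unary size $O(L)$. ∎

From now on, $Az\le a$ denotes a system of unary size $S$ whose solutions lie in $[-S,S]^k$. It suffices to prove (a) and (b) with $S$ in place of $L$, and to represent the solution set faithfully when it is nonempty.

### 3.2 Items as intervals

We specify each item by a *center* $m_e>0$, a *radius* $r_e$ and a *reference point* $b^0_e\in[0,1]$. Its *profile* is
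$$\psi_e(s)=|s-m_e|-r_e .$$
The profile is negative exactly on the interval $(m_e-r_e,m_e+r_e)$. Given a constant $K$, we set
$$d_e=\frac{2m_e}{\rho},\qquad c_e=K-m_e-r_e-\phi d_eb_e^0,\qquad\Gamma=\frac{\rho p}{2}+\phi\sum_eb^0_e. \tag{1}$$
We describe hedging points by
$$\delta_e=\phi d_e(b_e-b^0_e),\qquad \sigma=-\sum_e\frac{\delta_e}{m_e}.$$

**Observation 3.3.** We have $g(b)=\rho(p+\sigma)/2$ and
$$H(b,2s/\rho)=pK+\sigma s+\min_{y\in Y}\sum_{e\in y}\big(\psi_e(s)+\delta_e\big). \tag{2}$$
For $b\in\mathcal B$, the minimum of (2) over $s\ge0$ is $\Phi(b)$. It is attained at $0$ or at a center.

*Proof.* The formula for $g(b)$ follows from (1). Since $2(m_e-s)^+=m_e-s+|s-m_e|$, we have $f_e(b,2s/\rho)=K-s+\psi_e(s)+\delta_e$. Now apply Observation 2.1. ∎

We will arrange that only certain values of $s$, the *checkpoints*, matter in (2). Some items, the *carriers*, hold copies of the variables in their values $\delta_e$. As $s$ grows, carriers enter the cheapest solution in tied pairs, and the ties force the copies to be consistent. They later leave in a different order, which spells out the rows of $A$. The remaining items keep the cardinality correct and cancel the unwanted dependence on $s$.

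### 3.3 The construction

**Copies of the variables.** For each $h\in[k]$, create a block of $2(1+\sum_j|A_{jh}|)$ consecutive indices. Together the blocks form $[M]$, where $2k\le M\le2S$. Along block $h$, let $\zeta_i(z)$ be alternately $z_h$ and $-z_h$, starting with $z_h$.

Assign to each $i\in[M]$ a label $j(i)\in[J+1]$ such that
$$\sum_{i:\,j(i)\le j}\zeta_i(z)=A_jz\qquad\forall j\in[J], \tag{3}$$
where $A_j$ is row $j$ of $A$. To do so, put $A_0=0$. For $j=1,\dots,J$, give label $j$ to the first $|A_{jh}-A_{j-1,h}|$ unused indices of block $h$ that have the sign of this difference. The positive differences in column $h$ sum to at most $\sum_j|A_{jh}|$, and so do the absolute values of the negative ones. Hence there are enough indices. All remaining indices get label $J+1$.

**Constants and checkpoints.** Put
$$\Lambda=5J+5,\qquad \omega=2\Lambda(M+1),\qquad w=\lceil6\omega^2/\phi\rceil,\qquad w'=w+(4M+6)\Lambda,$$
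$$\varepsilon=\frac1{3MS},\qquad \kappa_i=5\big(J+1-j(i)\big)\in[0,\Lambda).$$
The checkpoints are
$$s_i=w-4\Lambda(M+1-i)\quad(0\le i\le M+1),\qquad s'_j=w'-10(J-j)-5\quad(j\in[J]).$$
Note that $s_{M+1}=w$. Further, let
$$W=w+\omega,\qquad \Theta=w^2+2\Lambda\sum_{i=0}^Ms_i .$$

**Carriers.** For every $i\in[M]$ there is a pair of carriers $e_i,e'_i$. There is a further carrier $o_i$ whenever $i$ is the first index of a block or $i=M+1$. The number of carriers is $Q=2M+k+1$.

Each carrier has a left endpoint $\alpha_e$ and a number $\mu_e\in[2\Lambda,\omega]$, given in the table. The last column will approximate its right endpoint.

| carrier $e$ | $\alpha_e$ | $\mu_e$ | $2(w+\mu_e)-\alpha_e$ |
|---|---|---|---|
| $e_i$ | $s_i$ | $(2i+1)\Lambda-\kappa_i$ | $w'-2\kappa_i$ |
| $e'_i$ | $s_i$ | $(2i+1)\Lambda+\kappa_i$ | $w'+2\kappa_i$ |
| $o_i$ | $s_i-2\Lambda$ | $2i\Lambda$ | $w'$ |

Its center, radius, right endpoint and reference point are
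$$m_e=\frac{\Theta}{W-\mu_e},\qquad r_e=m_e-\alpha_e,\qquad\beta_e=2m_e-\alpha_e,\qquad b_e^0=\tfrac12 .$$

**Companions.** By the *line* $s-v$ we mean an item with center $1$ and radius $v-1$. By the line $v-s$ we mean an item with center $2w$ and radius $2w-v$. The profile of a line equals the named function on $[1,2w]$ and is at least that function everywhere.

Each carrier $e$ has six companions. Four are the lines
$$s-\alpha_e,\qquad\beta_e-s,\qquad s-m_e,\qquad m_e-s .$$
The other two are its *left* and *right deep items*, with profiles
$$|s-\alpha_e|-2w-r_e,\qquad|s-\beta_e|-2w .$$
For paired carriers we shift the first line: it is $s-s_i-1$ for $e_i$ and $s-s_i+1$ for $e'_i$.

**Markers.** Each checkpoint is the center of one marker. Its radius is $1$ at $s_1,\dots,s_M$, it is $2$ at $s_0$ and $s_{M+1}$, and it is $2-\varepsilon a_j\in[1,3]$ at $s'_j$.

Right deep items have reference point $1$. All other companions and all markers have reference point $0$. Finally, put
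$$p=4Q+1,\qquad K=9w/\rho,\qquad R=pK-4wQ-2,$$
and define the instance by (1). It has $7Q+M+J+2=O(S)$ items.

### 3.4 Correctness

Let $C_i$ consist of the carriers $e_\ell,e'_\ell$ with $\ell<i$ and the carriers $o_\ell$ with $\ell\le i$. Thus $C_0=\emptyset$, and $C_{M+1}$ is the set of all carriers.

**Lemma 3.4.**

(a) All checkpoints lie in $[5,2w-5]$ and are at least $10$ apart. For each carrier, the points $\alpha_e,m_e,\beta_e$ lie in the same range and satisfy $\alpha_e\le w-2\Lambda$ and $w<m_e<\beta_e$.

(b) Each of these three points has distance at least $4$ from every checkpoint, except that $\alpha_{e_i}=\alpha_{e_i'}=s_i$.

(c) The carriers with negative profile at $s_i$ form $C_i$. Those with negative profile at $s'_j$ form $C_{M+1}\setminus\{e_i:j(i)\le j\}$.

(d) We have $w-1<\Theta/W<w$.

*Proof.* Write $\Theta=wW-Z$, where $Z=2\Lambda\sum_{i=0}^M(w-s_i)$. Then $0<Z\le2\omega^2$, which gives (d). For a carrier,
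$$|m_e-w-\mu_e|=\frac{Z+\mu_e(\omega-\mu_e)}{W-\mu_e}\le\frac{3\omega^2}{w}\le\frac12 .$$
Hence $m_e\in[w+2\Lambda-\frac12,\,w+\omega+\frac12]$, and $\beta_e$ is within $1$ of the last column of the table.

The points $s_i$ and $\alpha_e$ lie in $[w-2\omega,w]$ and in $w+2\Lambda\mathbb Z$. The points $s'_j$ and $\beta_e$ lie in $[w+2\omega,w+4\omega]$. The last column of the table lies in $w'+10\mathbb Z$, whereas $s'_j\in w'+5+10\mathbb Z$. Since $\Lambda\ge10$ and $w\ge6\omega^2$, this proves (a) and (b).

At $s_i$, a carrier has negative profile exactly if $\alpha_e<s_i$. At $s'_j$, it has negative profile exactly if $\beta_e>s'_j$. The latter always holds for $e'_i$ and $o_i$. For $e_i$ it holds exactly if $j(i)>j$, because
$$w'-2\kappa_i-s'_j=10(j(i)-j)-5.$$
This proves (c). ∎

All centers are therefore at most $2w$, and all radii are at most $3w$. By (1) and the choice of $K$, all nominal costs are non-negative.

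Next we show that the companions cancel the profiles of the carriers. Let
$$\Psi(s)=\sum_e\min\{\psi_e(s),0\}.$$

**Lemma 3.5.**

(a) At $s_i$ with $i\in[M]$, the profiles of $e_i$ and $e_i'$ vanish, exactly $p-1$ profiles are at most $-1$, and the rest are at least $1$. At every other checkpoint, exactly $p$ profiles are at most $-1$ and the rest are at least $1$. A carrier profile that is nonzero at a checkpoint has absolute value at least $4$ there.

(b) We have $pK+\Psi(s_i)=R$ for $0\le i\le M+1$, and $pK+\Psi(s'_j)=R+\varepsilon a_j$ for $j\in[J]$.

(c) If $s$ is $0$ or a center, and $s$ is not a checkpoint, then $pK+\Psi(s)\ge R+2$.

*Proof.* Consider a carrier $e$ and a checkpoint $s\ne\alpha_e$. Among $e$ and its first two lines, exactly one profile is negative. Exactly one of the other two lines is negative, and so are both deep items. This gives four negative profiles per carrier.

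At $s=s_i$, the carriers $e_i,e'_i$ have profile $0$, and their shifted lines have values $-1$ and $1$. These two carriers and their companions thus have seven negative profiles in total. At every checkpoint exactly one marker is negative. This proves the counts in (a). The bounds on the absolute values follow from Lemma 3.4.

For a carrier $e$ and any $s$, we have
$$\begin{aligned}
\min\{\psi_e(s),0\}&=|s-m_e|-\tfrac12\big(|s-\alpha_e|+|s-\beta_e|\big),\\
\min\{s-\alpha_e,0\}+\min\{\beta_e-s,0\}&=r_e-\tfrac12\big(|s-\alpha_e|+|s-\beta_e|\big),\\
\min\{s-m_e,0\}+\min\{m_e-s,0\}&=-|s-m_e| .
\end{aligned}$$
Both deep profiles are negative on $[0,2w]$. Adding them to these three expressions gives the constant $-4w$. Shifting the first lines of $e_i$ and $e'_i$ changes the total by $-(1-|s-s_i|)^+$. Hence, on $[0,2w]$,
$$\Psi(s)\ge-4wQ-\sum_{i=1}^M(1-|s-s_i|)^+-\sum_{\text{markers }e}(r_e-|s-m_e|)^+,$$
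with equality on $[1,2w]$. This gives (b). The points in (c) have distance at least $4$ from all checkpoints, so both sums vanish there. ∎

We now build a certificate for $V\le R$. It consists of weighted *responses* $(s,y)$ with $y\in Y$. Let $N_i$ be the set of all items with negative profile at $s_i$.

| response | weight |
|---|---|
| $(s_0,N_0)$ | $2\Lambda$ |
| $(s_i,N_i\cup\{e_i\})$ for $i\in[M]$ | $\Lambda+\kappa_i$ |
| $(s_i,N_i\cup\{e'_i\})$ for $i\in[M]$ | $\Lambda-\kappa_i$ |
| $(s_{M+1},N_{M+1})$ | $w$ |

Denote the weights by $\lambda(s,y)$. They are positive and sum to $W$, and $\sum\lambda(s,y)s=\Theta$. Let $t_e$ be the total weight of the responses whose solution contains $e$. By the definition of $\sigma$,
$$\sum_{(s,y)}\lambda(s,y)\big(\sigma s+\delta(y)\big)=\sum_e\Big(t_e-\frac{\Theta}{m_e}\Big)\delta_e . \tag{4}$$

**Lemma 3.6.** For every $b\in[0,1]^n$, the right-hand side of (4) is at most $0$. It is $0$ if and only if $\delta$ vanishes on all companions and markers.

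*Proof.* By Lemma 3.4(c), the responses that omit a carrier $e$ have total weight $\mu_e$. Thus $t_e=W-\mu_e=\Theta/m_e$, and carriers contribute nothing.

A right deep item has $t_e=W$ and a center larger than $w$. By Lemma 3.4(d), its coefficient in (4) is positive. Its reference point is $1$, so $\delta_e\le0$.

All remaining items have reference point $0$, so $\delta_e\ge0$. It remains to check that they satisfy $t_em_e<\Theta$.

- Left deep items and increasing lines have $t_e\le W$ and $m_e\le w-1$. Lemma 3.4(d) applies.
- The marker at $s_{M+1}$ has $t_em_e=w^2<\Theta$.
- Decreasing lines and the other markers are not in $N_{M+1}$. Hence $t_em_e\le2w\omega<w^2<\Theta$. ∎

*Proof of Theorem 3.1.* We first solve the equations
$$\delta(y)=0\qquad\text{for all responses }(s,y) \tag{5}$$
for vectors $\delta$ supported on the carriers. They say that $\delta_{e_i}=\delta_{e'_i}=-\delta(C_i)$ for $i\in[M]$ and that $\delta(C_{M+1})=0$. Taking consecutive differences, this is equivalent to
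$$\delta_{e_i}=\delta_{e'_i}\quad(i\in[M]),\qquad \delta_{e_{i-1}}+\delta_{e_i}+\delta_{o_i}=0\quad(i\in[M+1]),$$
where terms of nonexistent items are zero. Inside a block the values therefore alternate in sign. At a block boundary, the equation only determines $\delta_{o_i}$. So the solutions of (5) correspond bijectively to the vectors $z\in\mathbb R^k$, via
$$\delta_{e_i}=\delta_{e'_i}=\varepsilon\zeta_i(z),\qquad\delta_{o_i}=-\delta_{e_{i-1}}-\delta_{e_i}. \tag{6}$$

Let $y'_j\in Y$ be the set of items with negative profile at $s'_j$. For $\delta$ as in (6), equation (3) and Lemmas 3.4(c) and 3.5(b) give
$$pK+\sum_{e\in y'_j}\big(\psi_e(s'_j)+\delta_e\big)=R+\varepsilon(a_j-A_jz). \tag{7}$$

*From hedging points to solutions.* Let $b\in\mathcal B$. By (2) and Lemma 3.5(b), every response satisfies
$$\Phi(b)\le R+\sigma s+\delta(y).$$
Taking the weighted average and using Lemma 3.6 shows that $\Phi(b)\le R$.

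Suppose that $\Phi(b)=R$. Then every term on the left of (4) is non-negative, while the right-hand side is non-positive. Hence all these terms vanish, and $\delta$ is supported on the carriers. The response at $s_0>0$ contains no carrier, so $\sigma=0$. Thus (5) holds, and $\delta$ has the form (6) for a unique $z$. By (2), the value in (7) is at least $\Phi(b)=R$. Therefore $Az\le a$.

*From solutions to hedging points.* Let $Az\le a$. Define $\delta$ by (6) on the carriers and by $0$ elsewhere. Then
$$\|\delta\|_1\le(2M+2k)\varepsilon S\le1 .$$
Carriers satisfy $\phi d_e/2\ge\phi w\ge1$, so the corresponding vector $b$ lies in $[0,1]^n$. By (4), (5) and Lemma 3.6, we have $\sigma\Theta=0$. Hence $\sigma=0$ and $g(b)=\rho p/2>0$, so $b\in\mathcal B$.

By Lemma 3.5(a) and $\|\delta\|_\infty\le1$, the minimum over $Y$ in (2) is attained at $s_i$ by a response and at $s'_j$ by $y'_j$. Thus (2) equals $R$ at every $s_i$, and it is at least $R$ at every $s'_j$ by (7). At $0$ and at all other centers, Lemma 3.5(c) bounds it from below by
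$$pK+\Psi(s)-\|\delta\|_1\ge R+1 .$$
Observation 3.3 now gives $\Phi(b)=R$.

This proves (b). In the feasible case, (6) is a bijection between $\mathcal B^*$ and the solution set. If $i$ is the first index of block $h$, then
$$z_h=\frac{\phi d_{e_i}}{\varepsilon}\Big(b_{e_i}-\frac12\Big).$$
So the representation is faithful, and (c) follows with Lemma 3.2.

Once the labels $j(i)$ and the integer $\Theta$ are known, each number of the instance results from a constant number of operations on integers of size $S^{O(1)}$. The labels are found by one pass through the nonzero entries of each column. This proves (a) and the running time. ∎

### 3.5 Consequences for algorithms

**Corollary 3.7.** Fix a rational $\phi\in(0,1)$. Consider the problem of deciding whether $V\ge R$ for selection with uniform level $\phi$, restricted to data with $O(\log n)$ bits each.

(a) If this problem can be solved in time $O(n^\tau)$ for some $\tau\ge1$, then feasibility of linear systems of bit size $L$ can be decided in time $O(L^\tau\operatorname{polylog}L)$.

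(b) The problem is P-complete under logarithmic-space reductions.

*Proof.* Part (a) follows from Theorem 3.1. Membership in P is [LMM+23, Theorem 4.3].

For hardness, we use the standard encoding of the P-complete circuit value problem [Lad75]. Take a variable in $[0,1]$ for each wire, fix the inputs, and require the output to be $1$. A NOT gate becomes $z=1-z'$. An AND gate becomes $z\le z'$, $z\le z''$ and $z\ge z'+z''-1$. By induction over the gates, the system is feasible exactly if the circuit outputs $1$.

Its unary size is linear in the size of the circuit, so Section 3.3 applies directly. The labels $j(i)$ are determined by counting, and all other computations involve numbers with $O(\log S)$ bits. Hence logarithmic space suffices. ∎

## 4 Binary queries

We now assume that all levels are $0$ or $1$, and we call the items of level $1$ *queried*. Their costs $f_e(b,\theta)$ do not depend on $\theta$. They therefore cannot enter the cheapest solution in one order and leave it in an unrelated one.

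### 4.1 Failure of universality

Let
$$D=\{(q(1),\dots,q(10)):\ q\text{ is a real polynomial of degree at most }4\}.$$
This space has dimension $5$, and each of its nonzero vectors has at most four zero entries.

**Theorem 4.1.** No selection instance with a binary query represents $D\cap[-1,1]^{10}$, faithfully or not.

*Proof.* The coordinates of unqueried items can be varied freely within $\mathcal B^*$. On the queried items, we describe a direction by the changes $\delta_e$ of $d_eb_e$, and we put $\sigma(\delta)=-\sum_e\delta_e/d_e$. Let $\mathcal L$ be the direction space of $\mathcal B^*$ in these coordinates.

The polytope $\mathcal B^*$ is defined by $b\in\mathcal B$ and the finitely many inequalities
$$g(b)\theta+\sum_{e\in y}f_e(b,\theta)\ge V$$
from Observation 2.1. Its affine hull is defined by the constraints that are tight at a relative interior point $b^*$.

Sort the queried items by $c_e+d_eb^*_e$. If the constraint for $(y,\theta)$ is tight, then $y$ is a cheapest solution at $\theta$. Its queried items thus form an initial segment of this order, up to exchanges within one class of equal costs. Such exchanges preserve tightness. So if $y$ contains a nonempty proper subset of a class, every $\delta\in\mathcal L$ is constant on that class. Consequently, $\mathcal L$ is defined by equations of four types:

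1. $\delta_e=0$;
2. $\sigma(\delta)=0$;
3. $\delta_e=\delta_{e'}$ for two consecutive items;
4. $\delta(I)+\theta\sigma(\delta)=0$ for an initial segment $I$.

Fix a nonempty initial segment $I_0$ with last item $e_0$. For $\delta\in\mathcal L$, let $\delta'$ agree with $\delta$ on $I_0$ and vanish elsewhere. If
$$\sigma(\delta)=0,\qquad\sigma(\delta')=0,\qquad\delta(I_0)=0,\qquad\delta_{e_0}=0, \tag{8}$$
then $\delta'$ satisfies each of the defining equations, so $\delta'\in\mathcal L$.

Suppose now that ten items represent $D\cap[-1,1]^{10}$. They are distinct, because no two coordinates are proportional on $D$. They are queried, because $D$ contains no unit vector. The linear part of the representation therefore maps $\mathcal L$ onto $D$.

Choose $I_0$ to contain exactly five of the ten items. Since (8) consists of four linear conditions and $\dim D=5$, some $\delta\in\mathcal L$ satisfies (8) and has a nonzero image $z\in D$. The image of $\delta'$ lies in $D$ and has at least five zero entries, so it is zero. But it agrees with $z$ in the five coordinates belonging to $I_0$. Hence $z$ has five zero entries, a contradiction. ∎

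### 4.2 Exponentially many breakpoints in the budget

If no item is queried, Observation 2.1 expresses $V$ as a minimum of $n+1$ affine functions of $\Gamma$. No such formula of polynomial length exists for binary queries.

**Theorem 4.2.** For every $N\ge2$ there are a selection instance with $8N-4$ items and a binary query such that $V$, as a function of $\Gamma\in[0,1]$, has at least $2^{N-1}$ linear pieces. Each number in the instance has $O(N)$ bits.

*Proof.* We define a function with many pieces and then realize it as the budget that the adversary needs to reach a given value.

*A folded function.* For $i\in[N]$, let $a_i=(3/4)^{i-1}$ and $\tau_i(\xi)=\min\{\xi,3(a_i-\xi)\}$. Define functions on $\mathbb R$ by
$$G_{N+1}=0,\qquad G_i(\xi)=8^{-i}\xi+G_{i+1}(\tau_i(\xi)).$$
By backward induction, all slopes of $G_i$ lie in $[8^{-i}/4,\,2\cdot8^{-i}]$.

For $i<N$, each of the two branches of $\tau_i$ on $[0,a_i]$ maps bijectively onto $[0,a_{i+1}]$. The peak of $\tau_i$ is a breakpoint of $G_i$, since $G_{i+1}$ is strictly increasing. The number of pieces thus doubles at each step, and $G_1$ has $2^{N-1}$ pieces on $[0,1]$.

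*The instance.* Let $p=4N-2$ and $T=9N$. In the variables $\sigma,\nu,\delta_1,\dots,\delta_p$, define the linear forms
$$F_k=\sigma(p-k)T+\delta_1+\dots+\delta_k-\nu\quad(0\le k\le p),\qquad\pi_0=\sigma(p+1)T-\nu,$$
$$\xi_i=-F_{4i-4},\qquad\pi_i=F_{4i-4}+F_{4i-2}\qquad(i\in[N]).$$
Define numbers $\Theta$, $t_e$ and $W$ by comparing coefficients in
$$\pi_0+\sum_{i=1}^N\big(\pi_i-8^{-i}\xi_i\big)=\Theta\sigma+\sum_{e=1}^pt_e\delta_e-W\nu . \tag{9}$$
Then $\Theta\ge4N^2T$, $1\le t_e\le2N$ and $W\ge1$.

Put $h_{4i-3}=h_{4i-2}=3i$ for $i\le N$, and $h_{4i-1}=h_{4i}=3i+\frac32a_i$ for $i<N$. The queried items are $e\in[p]$, with
$$c_e=T+h_e-1,\qquad d_e=\Theta/t_e\ge18N^2 .$$

Let $\theta_0=(p+1)T$, and let $\theta_k=(p-k)T$ for $k\in[p]$. Let $\eta_k=1$ for even $k\ge2$, and $\eta_k=0$ otherwise. For $0\le k<p$ there is an unqueried item $\bar k$ with deviation $\theta_k$ and nominal cost
$$\bar c_k=T+h_{k+1}+\eta_k-\eta_{k+1}-\tfrac13(\theta_k-\theta_{k+1})\ \in[3N+2,\,T+1].$$

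Write $\Gamma=\frac13+\sum_{e\in[p]}1/d_e+\gamma$. For hedging points $b$, put
$$\delta_e=d_eb_e-1,\qquad\sigma=g(b)-\tfrac13=\gamma-\sum_{e\in[p]}\delta_e/d_e .$$
The right-hand side of (9) then equals $\Theta\gamma-W\nu$.

Let $R=\sum_{e\in[p]}(T+h_e)-1$ and $y^k=[k]\cup\{\bar k,\dots,\overline{p-1}\}$. Telescoping gives
$$g(b)\theta_k+\sum_{e\in y^k}f_e(b,\theta_k)-R-\nu=\begin{cases}\pi_0,&k=0,\\ \eta_k+F_k,&k\in[p].\end{cases} \tag{10}$$

*The budget that is necessary.* Let $\nu\in\mathbb R$, and suppose that $\Phi(b)\ge R+\nu$. Then the left-hand side of (10) is non-negative, also with any other solution in place of $y^k$. In particular, $\pi_0\ge0$.

For odd $k$, add the inequalities at $\theta_k$ for $y^k$ and for $y^k$ with item $k$ replaced by item $k+1$. This gives $F_{k-1}+F_{k+1}\ge0$, that is,
$$\pi_i\ge0\quad(i\le N),\qquad\xi_{i+1}\le\xi_i+\pi_i\quad(i<N).$$
For $k=4i-3$ with $i<N$, replace item $k$ once by item $4i-1$ and once by item $4i$, and add the two inequalities. This gives $2F_{4i-4}+F_{4i}-F_{4i-2}+3a_i\ge0$, that is,
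$$\xi_{i+1}\le3(a_i-\xi_i)-\pi_i .$$
Hence $\xi_{i+1}\le\tau_i(\xi_i)+\pi_i$. Since the slopes of all $G_i$ lie in $[0,1]$, backward induction yields
$$\sum_{j\ge i}\big(8^{-j}\xi_j-\pi_j\big)\le G_i(\xi_i).$$
Moreover, $\xi_1=(\nu-p\pi_0)/(p+1)\le\nu/(p+1)$. By (9), we obtain
$$\gamma\ \ge\ \gamma(\nu):=\frac{W\nu-G_1\big(\nu/(p+1)\big)}{\Theta}.$$
The function $\gamma(\nu)$ is strictly increasing. Therefore $V\le R+\nu$ when $\gamma=\gamma(\nu)$.

*This budget suffices.* Let $\nu\in[0,p+1]$ and $\gamma=\gamma(\nu)$. Put $\xi^*_1=\nu/(p+1)$ and $\xi^*_{i+1}=\tau_i(\xi^*_i)\in[0,a_{i+1}]$. Choose
$$\delta_{4i-3}=\delta_{4i-2}=\xi^*_1+\xi^*_i\quad(i\le N),$$
$$\delta_{4i-1}=\delta_{4i}=\xi^*_1-\tfrac12(\xi^*_i+\xi^*_{i+1})\quad(i<N).$$
These values lie in $[-1,2]$, so $b_e=(1+\delta_e)/d_e\in[0,1]$. Substituting $\xi^*_1/T$ for $\sigma$ in the linear forms gives $\pi_0=0$ and
$$F_{4i-4}=-\xi^*_i,\qquad F_{4i-3}=0,\qquad F_{4i-2}=\xi^*_i,\qquad F_{4i-1}=\tfrac12(\xi^*_i-\xi^*_{i+1})\ge0 .$$
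The left-hand side of (9) is then $-G_1(\xi_1^*)=\Theta\gamma-W\nu$. So (9) shows that $\xi_1^*/T=\gamma-\sum_e\delta_e/d_e$, which is the actual value of $\sigma$. In particular, $g(b)>0$ and $b\in\mathcal B$.

The queried costs $T+h_e+\delta_e$ lie in $[T+2,\,T+3N+2]$. They are non-decreasing in $e$, because $\xi^*_{i+1}\le3(a_i-\xi^*_i)$ and $\frac32a_i<3$. At $\theta_k$, an unqueried item $\bar j$ costs at most $T+1$ if $j\ge k$, and at least $T+3N+2$ if $j<k$. Thus $y^k$ is a cheapest solution at $\theta_k$. All right-hand sides in (10) are non-negative, so Observation 2.1 gives $\Phi(b)\ge R+\nu$.

We conclude that $V=R+\nu$ at $\gamma=\gamma(\nu)$ for all $\nu\in[0,p+1]$. On this range, $V-R$ is the inverse of a strictly increasing function with $2^{N-1}$ pieces. The budgets involved satisfy
$$0<\Gamma=g(b)+\sum_{e\in[p]}b_e\le\frac13+\frac1{9N}+\frac{3p}{18N^2}<1 . \qquad ∎$$

## 5 Conclusion and outlook

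The polynomial-time evaluation of a fixed query in [LMM+23] rests on linear programming. We have shown that any exact evaluation algorithm also decides general linear systems with nearly linear overhead, already for selection with all intervals halved. Binary queries do not have the same universality, although their value can have exponentially many pieces in the budget.

Three questions remain open. First, the difference $R-V$ for an infeasible system may be exponentially small, so our reduction does not rule out fast approximation of $V$. Second, the number of items depends on the bit size of the system, so the reduction says nothing about strongly polynomial algorithms. Third, Theorem 4.1 is a geometric obstruction only. We do not know whether a fixed binary query for selection can be evaluated in nearly linear time or in NC.
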